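\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mR}{\mathbb{R}}

\begin{document}
\title{\textbf{A short proof of stable recovery with coherent tight frames via $l_q$-minimization for $0<q\leq1$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery, from few noisy measurements, of a signal whose coefficients in a tight frame are nearly sparse. Li and Lin proved that $l_1$-minimization of the coefficients is stable if the $D$-RIP constant satisfies $\delta_{2s}<0.4931$, or $\delta_{2s}<0.656$ in a special case, and that $l_q$-minimization with small $q$ is stable if $\delta_{2s}<1/2$. We derive all three theorems, with their explicit constants, by estimating one inner product from above and from below. The argument covers every $q\in(0,1]$ and reaches the known threshold $\delta_{2s}<1/\sqrt2$, which is sharp for $q=1$. It needs neither a partition of the error into blocks nor a convex decomposition into sparse vectors.
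\end{abstract}

\section{Introduction}
In compressed sensing \cite{CRT,Donoho}, a signal $f\in\mR^n$ is to be estimated from the data
\[
y=Af+z,\qquad \|z\|_2\leq\varepsilon,
\]
where the $m\times n$ matrix $A$ has far fewer rows than columns. If $f$ is close to an $s$-sparse vector, that is, one with at most $s$ nonzero entries, the usual estimate is a vector of least $l_1$-norm that fits the data. Its accuracy can be expressed through the restricted isometry constant $\delta_{2s}$ of Cand\`es and Tao \cite{CT}. Stable recovery was proved for $\delta_{2s}<\sqrt2-1$ by Cand\`es \cite{Candes}, for $\delta_{2s}<0.4931$ by Mo and Li \cite{Mo}, and for $\delta_{2s}<1/\sqrt2$ by Cai and Zhang \cite{CZ}. By the examples of Davies and Gribonval \cite{DG}, no larger threshold works for all $s$.

Many signals become sparse only after expansion in a redundant system. Let $D$ be an $n\times d$ matrix whose columns form a tight frame, normalized by $DD^*=I$. Then
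\[
\|D^*h\|_2=\|h\|_2\quad(h\in\mR^n),\qquad \|Dv\|_2\leq\|v\|_2\quad(v\in\mR^d).
\]
Nothing is assumed about the coherence of the columns. For $0<q\leq1$, we study the estimate
\[
\hat f\in\operatorname*{arg\,min}_{\tilde f\in\mR^n}\|D^*\tilde f\|_q
\quad\mbox{subject to}\quad\|A\tilde f-y\|_2\leq\varepsilon.
\tag{$P_{q,\varepsilon}$}
\]
The appropriate hypothesis on $A$ is due to Cand\`es, Eldar, Needell and Randall \cite{CENR}.

\begin{definition}[$D$-RIP]
The matrix $A$ has the $D$-RIP of order $k$ with constant $\delta_k\geq0$ if every $k$-sparse $v\in\mR^d$ satisfies
\[
(1-\delta_k)\|Dv\|_2^2\leq\|ADv\|_2^2\leq(1+\delta_k)\|Dv\|_2^2.
\]
\end{definition}

Fix an integer $1\leq s\leq d$. From now on, $\delta=\delta_{2s}$ is a $D$-RIP constant of $A$. Let $v_{[s]}$ be obtained from $v$ by keeping $s$ entries of largest modulus and setting the others to zero. The error bounds in question have the form
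\begin{equation}\label{goal}
\|\hat f-f\|_2\leq C_0\sigma_q+C_1\varepsilon,
\qquad\mbox{where}\quad
\sigma_q=\frac{\|D^*f-(D^*f)_{[s]}\|_q}{s^{1/q-1/2}}.
\end{equation}
For $q=1$, such a bound was proved in \cite{CENR} when $\delta<0.08$. Li and Lin \cite{LL} obtained it for $\delta<0.4931$, and for $\delta<0.656$ if $n\leq4s$. They also treated all sufficiently small $q$ when $\delta<1/2$. Later, for $q=1$, Baker \cite{Baker} gave a short proof under $\delta<2/3$, and Zhang and Li \cite{ZL} reached $\delta<1/\sqrt2$. The latter condition appears for $l_q$-minimization in \cite{ZQZ}. Constants of other orders are studied in \cite{HWZW}.

Two methods are common in this literature. The first, used in \cite{CENR,LL}, sorts $D^*(\hat f-f)$ and cuts it into blocks. In \cite{LL} one then sums the interactions between blocks, applies refined inequalities between norms, and optimizes over the share of mass in one block. The second, used in \cite{CZ,Baker,HWZW}, writes the tail of the error as a convex combination of sparse vectors \cite{CZ,XX}. This decomposition is first constructed by induction. It is then inserted into an identity between sums of squares with suitably chosen coefficients, and the error bound is extracted from a quadratic inequality.

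Our goal is a proof that needs none of these steps. Let $x=D^*(\hat f-f)$. We pair $x$ with the vector
\[
w=D^*(I-A^*A)D\,x_{[s]},
\]
and apply the $D$-RIP on a single set of at most $2s$ indices. This set consists of the positions of the $s$ largest entries of $x$ and of the $s$ largest remaining entries \emph{of $w$}. Since the second group is selected by $w$ and not by $x$, it controls the whole tail of $x$ at once. The result is \eqref{goal} for all $\delta<1/\sqrt2$ and $0<q\leq1$, with constants no larger than those of \cite{LL}. The threshold is not new; the contribution is the proof, which uses no result from the papers cited.

Section 2 contains three lemmas, of which Lemma \ref{key} is the main one. Recovery via $l_1$-minimization is treated in Section 3 (Theorem \ref{l1}) and recovery via $l_q$-minimization in Section 4 (Theorem \ref{lq}). The corollaries in these sections are the three theorems of \cite{LL}, and their proofs only compare constants.

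\section{Lemmas}
For $v\in\mR^d$ and $T\subset\{1,\dots,d\}$, the vector $v_T$ agrees with $v$ on $T$ and vanishes on the complement $T^c$.

\begin{lemma}\label{top}
Let $u,v\in\mR^d$ with $\|u\|_\infty\leq\alpha$ and $\|u\|_1\leq s\alpha$. Then $\langle u,v\rangle\leq\alpha\sqrt s\,\|v_{[s]}\|_2$.
\end{lemma}
\begin{proof}
Let $T$ index $s$ largest entries of $v$ in modulus, and let $\tau=\min_{i\in T}|v_i|$. Since $|v_i|\leq\tau$ outside $T$,
\[
\langle u,v\rangle\leq\tau\|u\|_1+\sum_{i\in T}|u_i|\,(|v_i|-\tau)
\leq\alpha\sum_{i\in T}|v_i|\leq\alpha\sqrt s\,\|v_{[s]}\|_2.\qedhere
\]
\end{proof}

Given $h\in\mR^n$, we write $x=D^*h$, let $S$ index $s$ largest entries of $x$ in modulus, and put $a=\|x_S\|_2$. Then
\begin{equation}\label{basic}
Dx=h,\qquad a\leq\|x\|_2=\|h\|_2,\qquad \|x_{S^c}\|_\infty\leq a/\sqrt s.
\end{equation}

\begin{lemma}\label{key}
Suppose that $\delta<1/\sqrt2$ and that $\|x_{S^c}\|_1\leq\sqrt s\,(a+t)$ for some $t\geq0$. Then
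\[
(1-\sqrt2\,\delta)\|h\|_2\leq t+\sqrt{2(1+\delta)}\,\|Ah\|_2.
\]
\end{lemma}
\begin{proof}
We may assume $a>0$, since otherwise $h=0$. Put $R=\sqrt{a^2+(a+t)^2}$. As $\|x_{S^c}\|_2^2\leq\|x_{S^c}\|_\infty\|x_{S^c}\|_1\leq(a+t)^2$, we have $\|h\|_2\leq R$. It is therefore enough to bound $R$.

Let $M=D^*(I-A^*A)D$ and $w=Mx_S$, and let $T\subset S^c$ be the support of $(w_{S^c})_{[s]}$. Every $v$ supported in $S\cup T$ is $2s$-sparse, so
\[
|\langle Mv,v\rangle|=\big|\|Dv\|_2^2-\|ADv\|_2^2\big|\leq\delta\|Dv\|_2^2\leq\delta\|v\|_2^2.
\]
As $M$ is symmetric, its principal submatrix on $S\cup T$ has spectral norm at most $\delta$. Hence $\|w_{S\cup T}\|_2\leq\delta a$. Lemma \ref{top}, applied to $x_{S^c}$ and $w_{S^c}$ with $\alpha=(a+t)/\sqrt s$, and the Cauchy--Schwarz inequality now give
\[
\langle x,w\rangle\leq a\|w_S\|_2+(a+t)\|w_T\|_2\leq R\,\|w_{S\cup T}\|_2\leq\delta aR.
\]
On the other hand, $Dx=h$ and $\langle h,Dx_S\rangle=\langle x,x_S\rangle=a^2$, so
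\[
\langle x,w\rangle=a^2-\langle Ah,ADx_S\rangle\geq a^2-a\sqrt{1+\delta}\,\|Ah\|_2.
\]
Thus $a\leq\delta R+\sqrt{1+\delta}\,\|Ah\|_2$. By the triangle inequality in $\mR^2$,
\[
R\leq\sqrt2\,a+t\leq\sqrt2\,\delta R+\sqrt{2(1+\delta)}\,\|Ah\|_2+t,
\]
which is the required bound.
\end{proof}

The next lemma records the two standard constraints on the error, as in \cite{CENR,LL}.

\begin{lemma}\label{cone}
Let $0<q\leq1$, let $\hat f$ solve $(P_{q,\varepsilon})$, and take $h=\hat f-f$. Then
\[
\|Ah\|_2\leq2\varepsilon\qquad\mbox{and}\qquad
\|x_{S^c}\|_q^q\leq s^{1-q/2}\,(a^q+2\sigma_q^q).
\]
\end{lemma}
\begin{proof}
Both $f$ and $\hat f$ are feasible, which gives the first inequality. Let $\Omega$ index $s$ largest entries of $c=D^*f$ in modulus. By minimality and the subadditivity of $|\cdot|^q$,
\[
\|c\|_q^q\geq\|c+x\|_q^q\geq\|c_\Omega\|_q^q-\|x_\Omega\|_q^q+\|x_{\Omega^c}\|_q^q-\|c_{\Omega^c}\|_q^q.
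\]
Together with the choice of $S$, this yields
\[
\|x_{S^c}\|_q^q-\|x_S\|_q^q\leq\|x_{\Omega^c}\|_q^q-\|x_\Omega\|_q^q
\leq2\|c_{\Omega^c}\|_q^q=2s^{1-q/2}\sigma_q^q.
\]
Finally, $\|x_S\|_q^q\leq s^{1-q/2}a^q$ by H\"older's inequality.
\end{proof}

\begin{rem}\rm
Lemma \ref{top} is classical. It comes from the duality between $\max\{\|u\|_\infty,\|u\|_1/s\}$ and the Ky Fan norm $\|v_{[s]}\|_1$ (see \cite[Chapter IV]{Bhatia}), and is the dual counterpart of the decomposition in \cite{CZ,XX}. Testing $Ah$ against the leading part of the error is familiar from \cite{Candes} and is done for frames in \cite{Baker}. Bounding submatrices of $I-A^*A$ is standard in the analysis of thresholding algorithms \cite[Chapter 6]{FR}. A recent analysis of the LASSO at the sharp threshold \cite{RYZ} is also organized around an inequality between head and tail. What shortens the present proof is the combination of these tools with the choice of $T$ from $w$.
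\end{rem}

\section{Recovery via $l_1$-minimization}
In this section $\hat f$ is any solution of $(P_{1,\varepsilon})$ and $h=\hat f-f$. Here and in Section 4, for $\delta<1/\sqrt2$, we write
\[
K=\frac{2}{1-\sqrt2\,\delta}.
\]

\subsection{General signal recovery}

\begin{thm}\label{l1}
If $\delta<1/\sqrt2$, then
\[
\|\hat f-f\|_2\leq K\,\frac{\|D^*f-(D^*f)_{[s]}\|_1}{\sqrt s}+K\sqrt{2(1+\delta)}\;\varepsilon.
\]
\end{thm}
\begin{proof}
Lemma \ref{cone} gives $\|Ah\|_2\leq2\varepsilon$ and $\|x_{S^c}\|_1\leq\sqrt s\,(a+2\sigma_1)$. Apply Lemma \ref{key} with $t=2\sigma_1$.
\end{proof}

We now check that these constants are at most those of Li and Lin. In all three of their theorems, $C_1$ is given in terms of $C_0$ by
\begin{equation}\label{C1}
C_1=\frac{2}{\sqrt{1-\delta}}\Big(1+\frac{C_0}{\sqrt2}\Big),
\qquad\mbox{so that}\qquad C_1\geq\sqrt{2(1+\delta)}\;C_0.
\end{equation}
For $q=1$ it is thus enough to show that $C_0\geq K$. Note that $8(1-\delta)=(3-2\delta)^2-(1-2\delta)^2$. Hence, if $0\leq\rho<1$ and $(1-\delta)\rho^2\geq(1+\delta)^2/8$, then
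\[
0<(1-\rho)\sqrt{8(1-\delta)}\leq(3-2\delta)-(1+\delta)=2-3\delta\leq4/K,
\]
and consequently
\begin{equation}\label{compare}
\frac{\sqrt2}{(1-\rho)\sqrt{1-\delta}}\geq K.
\end{equation}

\begin{cor}[{\cite[Theorem 3.4]{LL}}]
If $\delta<0.4931$, then \eqref{goal} holds for $q=1$, with $C_1$ as in \eqref{C1} and
\[
C_0=\frac{4}{1-\rho}\sqrt{\frac{2(2-\delta)}{(1-\delta)(32-25\delta)}},\qquad
\rho=\sqrt{\frac{4(1+5\delta-4\delta^2)}{(1-\delta)(32-25\delta)}}.
\]
\end{cor}
\begin{proof}
In this range $41\delta^2-77\delta+28>0$, which says that $\rho<1$. Since $\delta\leq3/5$, we have $1+5\delta-4\delta^2\geq(1+\delta)^2$. So $(1-\delta)\rho^2\geq(1+\delta)^2/8$, and \eqref{compare} applies. As $32-25\delta\leq16(2-\delta)$, the constant $C_0$ is at least the left side of \eqref{compare}.
\end{proof}

\subsection{Special case: $n\leq4s$}
The following statement is given in \cite{LL} under the extra hypothesis $n\leq4s$. That hypothesis is not needed here.

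\begin{cor}[{\cite[Theorem 3.8]{LL}}]
If $\delta<0.656$, then \eqref{goal} holds for $q=1$, with $C_1$ as in \eqref{C1} and
\[
C_0=\frac{\sqrt2}{(1-\rho)\sqrt{1-\delta}},\qquad
\rho=\frac{1+\delta}{\sqrt{8(1-\delta)}}.
\]
\end{cor}
\begin{proof}
We have $\rho<1$ because $\delta<4\sqrt2-5$. Now \eqref{compare} reads $C_0\geq K$.
\end{proof}

\section{Recovery via $l_q$-minimization with $0<q<1$}
Now let $\hat f$ be any solution of $(P_{q,\varepsilon})$ and $h=\hat f-f$. We use Lemma \ref{key} again, with a different value of $t$.

\begin{thm}\label{lq}
If $\delta<1/\sqrt2$, then for every $q\in(0,1)$,
\[
\|\hat f-f\|_2\leq K^{1/q}\,\frac{\|D^*f-(D^*f)_{[s]}\|_q}{s^{1/q-1/2}}
+\frac Kq\sqrt{2(1+\delta)}\;\varepsilon.
\]
\end{thm}
\begin{proof}
By \eqref{basic} and Lemma \ref{cone},
\[
\|x_{S^c}\|_1\leq\|x_{S^c}\|_\infty^{1-q}\|x_{S^c}\|_q^q
\leq\sqrt s\,a^{1-q}(a^q+2\sigma_q^q)
\leq\sqrt s\,\big(a+2\sigma_q^q\|h\|_2^{1-q}\big).
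\]
Lemma \ref{key} with $t=2\sigma_q^q\|h\|_2^{1-q}$, followed by the weighted inequality of arithmetic and geometric means, gives
\[
\|h\|_2-K\sqrt{2(1+\delta)}\,\varepsilon
\leq(K^{1/q}\sigma_q)^q\,\|h\|_2^{1-q}
\leq qK^{1/q}\sigma_q+(1-q)\|h\|_2.
\]
Rearrange and divide by $q$.
\end{proof}

It remains to compare constants once more.

\begin{cor}[{\cite[Theorem 4.4]{LL}}]
Let $\delta<1/2$ and $q_0=\min\{1,2-4\delta\}$. For $0<q<q_0$,
\[
\rho=\sqrt{\frac{\delta}{1-\delta}+\frac{q}{2^{2/q}(1-\delta)}\Big(\frac{2-q}{2-\delta}\Big)^{2/q-1}}<1.
\]
Moreover, for every $q\in(0,1)$ with $\rho<1$, the bound \eqref{goal} holds with $C_1$ as in \eqref{C1} and
\[
C_0=\frac{2^{1/q-1}}{(1-\rho^q)^{1/q}}
\sqrt{\frac{(2-\delta)(2-q)^{2/q-1}q+2^{2/q}\delta}{1-\delta}}.
\]
\end{cor}
\begin{proof}
Since $(2-q)/(2-\delta)\leq2$, we have $\rho^2\leq(\delta+q/2)/(1-\delta)$. This proves the first assertion.

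Put $\gamma=q(1-q/2)^{2/q-1}$ and $\theta=\delta/(1-\delta)\in[0,1)$. The inequality of geometric and harmonic means, with weights $q/2$ and $1-q/2$, gives
\[
\gamma^{q/2}=q^{q/2}(1-q/2)^{1-q/2}\geq(1/2+1)^{-1}=2/3.
\]
As $(2-\delta)/(1-\delta)\geq2$, the square root in $C_0$ is at least $(2^{2/q}\gamma)^{1/2}\geq(4/3)^{1/q}$. Also,
\[
\rho^2\geq\theta+2^{-2/q}\gamma\geq\theta+(1-\theta)3^{-2/q}.
\]
By concavity of the $q$-th power, $\rho^{2q}\geq\theta+(1-\theta)/9\geq(1/3+\delta)^2$, where the last step uses $(1-\delta)(2/3+\delta)\leq25/36<8/9$. Therefore $0<1-\rho^q\leq2/3-\delta\leq4/(3K)$. Combining the two estimates, we obtain
\[
C_0\geq2^{1/q-1}K^{1/q}=K(2K)^{1/q-1}\geq Ke^{1/q-1}\geq K/q.
\]
In particular $C_0\geq K^{1/q}$, and $C_1\geq(K/q)\sqrt{2(1+\delta)}$ by \eqref{C1}. The claim now follows from Theorem \ref{lq}.
\end{proof}

\begin{rem}\rm
If $\delta<1/\sqrt2$, $\varepsilon=0$ and $D^*f$ is $s$-sparse, Theorems \ref{l1} and \ref{lq} show that $f$ is the only solution of $(P_{q,0})$ for each $q\in(0,1]$. For $D=I$ and $q=1$, this is the case of order $2s$ of \cite[Theorem 1.1]{CZ}.
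\end{rem}

\end{document}
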